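# Correlated Coflows in Input-Queued Switches: Optimal Packet-level Delay Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batching policies for an $N\times N$ input-queued switch have delay $O(\log N/(1-\rho)^2)$ at load $\rho$, whereas a single port has delay $O(1/(1-\rho))$. We determine how much of this gap can be closed when the flows within a coflow may be arbitrarily correlated. We consider Poisson coflow arrivals of bounded rate, coflows of bounded clearance time, and equal load $\rho\ge 1/2$ at all ports. Over this class, the worst-case optimal mean *packet-level* delay is

$$\Theta\Big(\min\Big\{\frac{\sqrt{\log N}}{1-\rho},\ \frac1{(1-\rho)^2}\Big\}\Big),$$

uniformly in $N$ and $\rho$. The lower bound comes from a traffic pattern on the hypercube in which every coflow can be cleared in two slots. It holds even for schedulers that know the future. The upper bound is attained by an online randomized policy that knows the traffic distribution. We do not claim that this policy is computationally efficient.

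## I. Introduction

A stage of a data-parallel job releases many flows at once, and such a group is called a coflow [2]. The flows of one coflow tend to be dependent. For example, one decision about where to place a job's reducers fixes the destinations of all its flows.

Liang and Modiano [1] studied random coflows in an $N\times N$ input-queued switch, assuming independent flow sizes. Their Coflow-Aware Batching (CAB) policy has delay $O(\log N/(1-\rho)^2)$. They note that the quadratic dependence on $1/(1-\rho)$ is the price of their scaling in $N$, and that the optimal scaling of packet-level delay is open. They also ask how correlation among flow sizes affects the scaling.

In this paper, we determine the worst-case packet-level scaling under correlation. One might expect the answer $\Theta(1/(1-\rho))$. This is the delay of a port in isolation, and correlation between ports does not affect the mean backlog of isolated ports. We show that the crossbar constraints force a larger answer.

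Our contributions are as follows. They concern the traffic class described in the abstract and defined in Section IV.

- We construct traffic under which every policy has mean packet-level delay $\Omega(\min\{\sqrt{\log N}/(1-\rho),(1-\rho)^{-2}\})$. Hence no policy keeps the mean total backlog at $O(N/(1-\rho))$ throughout the class. Once $\log N\ge(1-\rho)^{-2}$, the quadratic dependence of batching is necessary.
- We show that for every traffic distribution in the class, some online policy matches this bound up to a constant factor.
- The main tool is a balancing lemma. Most of the traffic can be divided online between consecutive frames so that, apart from a boundary term, the mean-square load error averaged over ports is $O(\log N)$ for every frame length.

The example has dependent flow sizes. It therefore contradicts neither [1] nor conjectures about independent arrivals.

Section II reviews related work, Section III collects tools, and Section IV gives the model. Section V proves the lower bound. Section VI states the balancing lemma, and Section VII uses it to prove the upper bound. Section VIII concludes.

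## II. Related Work

**Delay Scaling with Independent Arrivals.** CAB builds on the batching policy of Neely, Modiano and Cheng [3]. Shah, Tsitsiklis and Zhong [4] raised the question of whether total backlog $O(N/(1-\rho))$ is achievable. It is achievable in heavy traffic [5], [6]. Refinements of batching [7], [8] led to the multi-level policy of Ameen and Wang [9]. For uniform Bernoulli traffic and any fixed $\delta>0$, it has backlog $O(N\log(N/(1-\rho))/(1-\rho)^{1+\delta})$. Our policy also passes a shrinking share of the traffic to longer frames, an idea we take from this line of work.

**Dependent Arrivals.** Hurtado-Lange and Maguluri [10] compute heavy-traffic limits of MaxWeight with correlated arrivals in a switch of fixed size. Liang, Tang and Xu [11] bound finite-horizon backlog peaks under adaptive arrivals, including policy-independent lower bounds. Dinitz and Moseley [12] and Jahanjou, Rajaraman and Stalfa [13] study adversarial inputs. For the mean delay in our model, we know of no earlier lower bound for all policies that exceeds the single-port order $1/(1-\rho)$.

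**Electrical Flows.** Schild, Rao and Srivastava [14] proved an $O(\log^2N)$ localization bound for electrical flows. Gurel-Gurevich, Nachmias and Sachdeva [15] improved it to $O(\log N)$. Lemma 4 below adapts the heat-kernel entropy argument of [15] to random coflows.

## III. Preliminaries

### A. Notation

An *edge* is an input–output pair $e=(i,j)$. Matrices are indexed by edges and multiplied entrywise. For a matrix $x$, the vector $\partial x$ lists its $2N$ row and column sums. For a vector $y$ indexed by ports, put $y_e=y_i+y_j$, so that $\langle\partial x,y\rangle=\sum_ex_ey_e$.

The *load* of a set of packets is the vector that counts its packets at each port. We write $|\cdot|$ for the Euclidean norm and $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. Throughout,

$$\varepsilon=1-\rho,\qquad M=N\log 2N.$$

The positive constants $C,c$ depend only on the parameter $\Delta$ of Section IV and may change between occurrences.

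### B. Mathematical Tools

**(1) Equitable Splitting** [17]. For every $k$, a set of packets can be split into $k$ pieces so that a port with load $d$ has load at most $\lceil d/k\rceil$ in each piece. In particular, a set of maximum load $d$ can be cleared in $d$ slots.

**(2) Kingman's Bound** [18]. Consider an initially empty FIFO queue with constant service time $s$ and i.i.d. interarrival times of mean $a>s$ and variance $v$. Every customer has mean waiting time at most $v/(2(a-s))$.

**(3) Unbiased Rounding.** The next lemma is a standard randomized form of the Beck–Fiala argument [16], [19]. Appendix A gives the proof.

**Lemma 1.** *Suppose each packet in a finite set has a probability distribution over finitely many labels. Labels can be drawn with these marginals so that, for every port and label, the number of packets at that port with that label always differs from its mean by less than $4$.*

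## IV. System Model

### A. Network Model

The switch has $N\ge2$ inputs and $N$ outputs, and it starts empty. In each slot, every port handles at most one packet. A packet can be sent in any slot that begins after its arrival, and it leaves at the end of that slot. Let $Q(t)$ be the number of packets present at time $t$, and let

$$\bar Q=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb EQ(s)\,ds .$$

### B. Coflow Abstraction

A coflow is a nonnegative integer matrix $X$. Its *clearance time* is the largest entry of $\partial X$. Fix an integer $\Delta\ge2$. We make four assumptions.

1. Coflows arrive as a Poisson process of rate $\lambda\le\Delta$.
2. Their matrices are i.i.d. and independent of the arrival times.
3. Every coflow has clearance time at most $\Delta$.
4. Every entry of $\partial(\mathbb EX)$ equals $\beta$, and $\rho=\lambda\beta\in[1/2,1)$.

These imply that $\lambda,\beta\in[1/(2\Delta),\Delta]$. The entries of $X$ may have any joint distribution.

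In accordance with Little's law, the *mean packet-level delay* is $D=\bar Q/(\rho N)$. Let $D^*(N,\rho)$ be the supremum, over traffic satisfying assumptions 1–4, of the infimum of $D$ over online randomized policies. A policy may depend on the traffic distribution.

## V. Lower Bound on Packet-level Delay

**Definition 1 (Hypercube Traffic).** Let $2^d\le N$. Form $\lfloor N/2^d\rfloor$ disjoint groups of $2^d$ inputs and $2^d$ outputs. Within each group, label both the inputs and the outputs by $\{\pm1\}^d$. Coflows arrive at rate $\rho$, and each has a uniformly random type $(k,s)\in\{1,\dots,d\}\times\{\pm1\}$. In every group, input $x$ sends one packet to the output obtained from $x$ by setting coordinate $k$ to $s$. Each leftover input sends one packet to its own leftover output.

Output $x$ of a group receives $1+sx_k$ packets. Thus $\beta=1$ and the clearance time is $2$. Each port in isolation is a batch Poisson queue with mean backlog $O(1/\varepsilon)$.

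**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$ and $\rho\in[1/2,1)$, hypercube traffic of a suitable dimension gives*

$$D\ge c\min\{\sqrt{\log N}/\varepsilon,\ \varepsilon^{-2}\}$$

*under every policy. The policy may know all future arrivals and may divide packets.*

*Proof.* Since $D\ge1$, we may assume that $\varepsilon\le1/34$. We may also assume that $\bar Q<\infty$. Put

$$\tau=\lfloor(24\varepsilon)^{-2}\rfloor\ge2,\qquad d=\min\{\lfloor\log_2N\rfloor,\lfloor\tau/2\rfloor\}.$$

The groups contain $N'\ge N/2$ inputs. In this proof we count only their packets.

Fix a window of $\tau$ slots starting at an integer time $t$. Let $a_k$ be the number of type $(k,+1)$ arrivals in the window minus the number of type $(k,-1)$ arrivals. Let $\sigma_k\in\{\pm1\}$ satisfy $\sigma_ka_k=|a_k|$. Define

$$Z(x)=d^{-1/2}\sum_k\sigma_kx_k,\qquad g(x)=\max\{-1,\min\{1,Z(x)\}\}.$$

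Give a packet from input $x$ to output $x'$ the *value* $g(x')-g(x)$. Every packet, whenever it arrived, changes at most one coordinate. Its value is therefore at most $2/\sqrt d$ in magnitude.

*Value of the arrivals.* A coflow of type $(k,s)$ has total value $N's\,\mathbb E_x[x_kg(x)]$, where $x$ is uniform. We have $\min\{z^2,|z|\}\ge z^2-\frac4{27}z^4$, $\mathbb E_xZ^2=1$ and $\mathbb E_xZ^4\le3$. By symmetry,

$$\sigma_k\mathbb E_x[x_kg(x)]=d^{-1/2}\,\mathbb E_x\min\{Z^2,|Z|\}\ge\frac1{2\sqrt d}.$$

The variable $a_k$ is a difference of two i.i.d. Poisson variables. Its variance is $\mu=\rho\tau/d\ge1$, and its fourth moment is $3\mu^2+\mu\le4\mu^2$. Hölder's inequality gives $\mathbb E|a_k|\ge\sqrt\mu/2$. The arrivals in the window therefore have expected value at least

$$N'\sqrt{\rho\tau}/4\ge N'\sqrt\tau/6.$$

*Value of the departures.* Suppose $S$ packets leave during the window. Their total value is

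$$\sum_xg(x)\big(\text{idle time of input }x-\text{idle time of output }x\big),$$

where the sum runs over all groups. Since $|g|\le1$, this is at most the total idle time $2(N'\tau-S)$. Also, $\mathbb ES=\rho N'\tau+\mathbb EQ(t)-\mathbb EQ(t+\tau)$.

The arrival value minus the departure value equals the change in the value of the backlog. Hence

$$\frac{N'\sqrt\tau}6\le2\varepsilon N'\tau+2\,\mathbb E[Q(t+\tau)-Q(t)]+\frac2{\sqrt d}\,\mathbb E[Q(t)+Q(t+\tau)].$$

Average over $0\le t<n$. Since $\bar Q<\infty$, we can let $n\to\infty$ along a sequence on which $\sum_{t=n}^{n+\tau-1}\mathbb EQ(t)$ is bounded. The telescoping term then vanishes. Using $2\varepsilon\tau\le\sqrt\tau/12$, we obtain $\bar Q\ge N'\sqrt{d\tau}/48$, which proves the theorem. ∎

**Remark.** The arrivals create an imbalance of order $\sqrt\tau$ per port, and idle time absorbs only $O(\varepsilon\tau)$ of it. The rest must be stored in waiting packets. One packet stores only $O(1/\sqrt d)$, because its destination is close to its source in the cube.

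## VI. Balancing Consecutive Frames

Plain batching needs long frames because the load of a frame of $T$ coflows fluctuates by about $\sqrt T$. We reduce this fluctuation by choosing which of two consecutive bins receives each packet.

Let $X(t)$, $t\in\mathbb Z$, be i.i.d. nonnegative real matrices. Assume that they take finitely many values and have row and column sums at most $\Delta$. Let $\Lambda=\mathbb EX(t)$. Frame $f$ consists of the steps $(f-1)T<t\le fT$.

**Definition 2 (Plan).** A plan consists of a deterministic matrix $\varphi$ with entries in $[0,1]$ and matrices $u(t)$ with $0\le u(t)\le\varphi/2$. Each $u(t)$ is determined by the arrivals before step $t$. If $t$ lies in frame $f$, then

- the *early* part $u(t)X(t)$ goes to bin $f$;
- the *late* part $(\varphi-u(t))X(t)$ goes to bin $f+1$;
- the part $(1-\varphi)X(t)$ is *rejected*.

**Lemma 2.** *Suppose $\sum_e\Lambda_e\le W$, where $W>0$. For all integers $T\ge1$ and $n\ge2$, there are a plan and nonnegative random vectors $R(f)$ with the following properties.*

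*(a) $\sum_e(1-\varphi_e)\Lambda_e\le W/16$.*

*(b) The load of bin $f$ is at most $T\partial(\varphi\Lambda)+R(f)$, and $R(f)$ depends only on frames $f-n+1,\dots,f$.*

*(c) $\|R_v(f)\|\le\sigma_v+(3T(\partial\Lambda)_v+\Delta)/n$ for every port $v$, where*

$$\max_v\sigma_v^2\le CM/W,\qquad\sum_v\sigma_v^2\le CM.$$

*Proof.* See Appendices B and C. ∎

The bounds on $\sigma_v$ do not depend on $T$. When $W$ is of order $N$, a frame needs only $O(\sqrt{\log N})$ spare slots, which suggests taking $T$ of order $\sqrt{\log N}/\varepsilon$.

## VII. Balanced Batching

### A. The Balanced Batching Policy

Rejected traffic is passed to levels with longer frames. Packets that do not fit are moved to overflow queues. The overflow caused by one port could concentrate on another port, so we use two independent streams of coflows and let each stream make room for the other's excess.

Let $K$ be a large constant depending only on $\Delta$. Define

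$$h=\min\{\log2N,\varepsilon^{-2}\},\qquad T_0=\lceil K\sqrt h/\varepsilon\rceil,\qquad b=\lfloor\varepsilon\beta T_0/5\rfloor.$$

Let $L$ be the least positive integer with $2^L\varepsilon\sqrt h\ge1$. Then $2^L\le2/\varepsilon$, and $L>1$ implies $h=\log2N$. For $1\le\ell\le L$, put

$$T_\ell=8^\ell T_0,\qquad b_\ell=4^\ell b,\qquad n_\ell=\lceil K2^\ell/\varepsilon\rceil,\qquad W_\ell=16^{1-\ell}\beta N.$$

---

**Balanced Batching Policy**

**Setup.** Odd-numbered coflows form stream 1, and even-numbered coflows form stream 2. Step $t$ occurs when both streams have received $t$ coflows. The scheduler simulates the steps $t\le0$ with dummy packets, which are never transmitted. Overflow queues start empty at step 0.

For each level $\ell<L$, apply Lemma 2 with parameters $T_\ell,n_\ell,W_\ell$ to the traffic rejected by all earlier levels. Level $L$ has frames of $T_L$ steps, accepts all remaining traffic, and sends all of it late.

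**Notation.** Write $\varphi^\ell,u^\ell$ for the resulting shares of the original matrix, so that $\sum_\ell\varphi^\ell=1$. Put $\mu^\ell=\partial(\varphi^\ell\mathbb EX)$. For $\ell<L$, let $R^\ell(f)$ be the vector given by Lemma 2. Let $R^L_v(f)$ be the absolute deviation of the load of level-$L$ bin $f$ from $T_L\mu^L_v$.

**Procedures.** Procedures (1)–(3) are run separately for the two streams, with independent randomness.

1. *Label.* Every $T_0$ steps, apply Lemma 1 to the new packets. The labels are $(\ell,\text{early})$ and $(\ell,\text{late})$, with probabilities $u^\ell_e(t)$ and $\varphi^\ell_e-u^\ell_e(t)$. This fills the bins with whole packets. Let $E^\ell_v(f)$ be the resulting rounding error at port $v$ in level-$\ell$ bin $f$, and put
$$\tilde R^\ell_v(f)=R^\ell_v(f)+(E^\ell_v(f)-b_\ell)^+.$$

2. *Remove irregular traffic.* Port $v$ is *irregular* in a level-$\ell$ frame if
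$$\sum_{t\text{ in the frame}}\partial(\varphi^\ell X(t))_v>T_\ell(\mu^\ell_v+\beta2^{-\ell}/8).$$
At the end of the frame, take all its level-$\ell$ packets that have an irregular endpoint. Move them to this stream's level-$\ell$ overflow queue.

3. *Form batches.* Work downward through the levels. At step $fT_\ell$, merge level-$\ell$ bin $f$ with the piece handed down from level $\ell+1$ for that step, if $\ell<L$. Split the union equitably into eight pieces. Hand these to level $\ell-1$ for the steps $fT_\ell+jT_{\ell-1}$, $0\le j\le7$. The piece that reaches level 0 for step $gT_0$ is this stream's part of batch $g$.

4. *Make room.* Put $c_0=\beta T_0+b+2$. For batch $g$, use the variables of stream 1 to define
$$\theta^\ell_v=\frac{\tilde R^\ell_v(\lfloor g/8^\ell\rfloor)}{8^\ell c_0},\qquad\theta_v=\min\Big\{1,\sum_\ell\theta^\ell_v\Big\}.$$
Suppose *stream 2* has $z_v$ packets at port $v$ in the batch. Each port $v$ independently picks $\lfloor\theta_vz_v\rfloor$ of them uniformly at random. Each pick receives an independent mark $\ell$, with probability proportional to $\theta^\ell_v$. The packet then moves to the level-$\ell$ overflow queue of stream 1. A packet picked twice uses either mark. Do the same with the streams exchanged.

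5. *Serve overflow.* For a level-$\ell$ overflow queue, period $f$ consists of the steps $fT_\ell\le t<(f+1)T_\ell$. At the end of each period, remove a maximal set of packets with load at most $b_\ell$ at every port. Split it equitably into $4^\ell$ pieces. Add one piece to each batch of the next period whose index is an odd multiple of $2^{\ell-1}$.

6. *Transmit.* Release batch $g$ at step $gT_0$. Serve the batches in FIFO order, giving each one $s=\lceil2\beta T_0\rceil+4b+6$ slots.

---

### B. Performance of the Policy

**Theorem 2.** *For all traffic satisfying assumptions 1–4, Balanced Batching has*

$$D\le C\min\{\sqrt{\log N}/\varepsilon,\ \varepsilon^{-2}\}.$$

**Corollary 1.** *For every fixed $\Delta\ge2$, uniformly over $N\ge2$ and $\rho\in[1/2,1)$,*

$$D^*(N,\rho)=\Theta\Big(\min\Big\{\frac{\sqrt{\log N}}{1-\rho},\frac1{(1-\rho)^2}\Big\}\Big).$$

### C. Proof to Theorem 2

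In this proof, $C$ and $c$ do not depend on $K$, while constants in $O(\cdot)$ may. Note that $cK\sqrt h\le b\le CK\sqrt h$ for large $K$.

**Step 1: Bound the imbalance of a bin.**

We claim that

$$\max_v\|R^\ell_v(f)\|\le CK^{-1/2}b_\ell,\qquad\|R^\ell(f)\|^2=O(Nh).\tag{1}$$

First let $\ell<L$, so that $M=Nh$. Lemma 2 gives $\sigma_v\le C4^\ell\sqrt h$ and $\sum_v\sigma_v^2\le CNh$. For the boundary term in (c), we have $T_\ell/n_\ell\le2\cdot4^\ell\sqrt h$. The mean port loads offered to level $\ell$ are at most $\beta$ and sum to at most $2W_\ell$. Their squares therefore sum to at most $C16^{-\ell}N$. Both parts of (1) follow.

At level $L$, we have $\|R^L_v(f)\|^2\le\Delta T_L\mu^L_v$. The definition of $L$ gives

$$\frac{T_L}{b_L^2}\le\frac C{2^L\varepsilon^2T_0}\le\frac CK,\qquad T_LW_L\le CNT_02^{-L}\le CKNh.$$

This proves (1).

Now condition on all arrivals and on the labels drawn before frame $f-1$. The error $E^\ell_v(f)$ is a sum of $2\cdot8^\ell$ independent centered terms, each of magnitude less than 4. Hoeffding's inequality bounds the probability that it exceeds $b_\ell$ by $\exp(-2^\ell b^2/64)$. For large $K$, under this conditioning,

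$$\mathbb E\big[((E^\ell_v(f)-b_\ell)^+)^2\big]\le64^{\ell+1}e^{-2^\ell b^2/64}\le1.\tag{2}$$

**Step 2: Show that every batch fits.**

After procedure (2), the load of level-$\ell$ bin $f$ at port $v$ is at most each of

$$T_\ell\mu^\ell_v+b_\ell+\tilde R^\ell_v(f)\qquad\text{and}\qquad\tfrac32T_\ell(\mu^\ell_v+\beta2^{-\ell}/8)+8^{\ell+1}.$$

The second bound uses $u^\ell\le\varphi^\ell/2$.

A stream's load in a batch is at most the sum of its bin loads weighted by $8^{-\ell}$, plus a rounding error of $1+1/8+\dots<2$. Since $\sum_\ell\mu^\ell_v=\beta$, this load is at most each of

$$c_0\Big(1+\sum_\ell\theta^\ell_v\Big)\qquad\text{and}\qquad\tfrac{27}{16}\beta T_0+8L+2\le2c_0.\tag{3}$$

The last inequality holds for large $K$ because $L\le2/\varepsilon$. Thus the load of stream 1 is at most $c_0(1+\theta_v)$.

Let $\theta'_v$ be the corresponding quantity for stream 2. After procedure (4), the total load at $v$ is at most

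$$c_0(1+\theta_v)(1-\theta'_v)+c_0(1+\theta'_v)(1-\theta_v)+2\le2c_0+2.$$

Procedure (5) adds at most one piece per stream, and each piece has load at most $b$. The batch can therefore be cleared in $s$ slots.

**Step 3: Bound the overflow queues.**

**Lemma 3.** *Consider an initially empty queue that receives packets with load $a(f)$ in period $f$. At the end of each period, a maximal set with load at most an integer $B$ at every port is removed. Let $q(f)$ be the remaining load, with $q(f)=0$ for $f<0$. Suppose that, for all $v$ and $f$,*

$$\mathbb E[a_v(f)\mid q(f-n)]\le B/4,\qquad\|a(f)\|^2\le\Gamma.$$

*Then the average of $\mathbb E\sum_vq_v(f)$ over any initial sequence of periods is at most $4n\Gamma/B$.*

*Proof.* Let $S(f)$ be the load removed. Every remaining packet has an endpoint $v$ with $S_v(f)=B$. Hence $\langle q(f),S(f)\rangle\ge\frac B2\sum_vq_v(f)$.

Since $q(f)\le q(f-n)+\sum_{g=f-n+1}^fa(g)$, we have

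$$\mathbb E\langle q(f),a(f)\rangle\le\frac B4\,\mathbb E\sum_vq_v(f-n)+n\Gamma.$$

Now take expectations in $|q(f)|^2-|q(f-1)|^2\le2\langle q(f),a(f)-S(f)\rangle$ and sum over $f$. ∎

We verify the hypotheses for the level-$\ell$ queue of stream 1, with $B=b_\ell$ and $n=n_\ell+1$. This queue has two sources of packets.

*Irregular packets.* Let $O_v$ count the packets of frame $f$ at port $v$, regardless of label, that have an endpoint irregular at level $\ell$. Given any one coflow of the frame, Hoeffding's inequality shows that each port is irregular with probability at most $e^{-c2^\ell T_0}$. Since $O_v\le\Delta T_\ell$, for large $K$ we get

$$\mathbb EO_v^2\le2\Delta\beta T_\ell^2e^{-c2^\ell T_0}\le1.$$

*Picked packets.* For ports $v,w$, count the stream-2 packets between $v$ and $w$ in the $8^\ell$ batches of period $f$, as formed in procedure (3). Let $P_{vw}$ be this count divided by $8^\ell c_0$. The matrix $P$ is symmetric and depends only on stream 2. By (3), its row sums are at most 2.

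Condition on the arrivals and labels of both streams, and on all picks before period $f$. A port $w$ picks a given packet and marks it $\ell$ with probability at most $\theta^\ell_w$. The number of such picks among packets at $v$ therefore has conditional mean at most

$$m_v=\sum_wP_{vw}\big(\tilde R^\ell_v(f)+\tilde R^\ell_w(f)\big).$$

Its conditional variance is also at most $m_v$. Indeed, picks by one port in one batch are nonpositively correlated, and all other pairs of picks are independent. Since $|m|\le4|\tilde R^\ell(f)|$, equations (1) and (2) give

$$\|a(f)\|^2=O(Nh).\tag{4}$$

For the first-moment hypothesis, condition on all arrivals and labels of stream 2 and on the history up to step $(f-n_\ell)T_\ell$. This determines $P$ and $q(f-n_\ell-1)$. It is independent of $R^\ell(f)$ and $O_v$, and (2) still applies. The conditional mean of $a_v(f)$ is therefore at most

$$1+4(CK^{-1/2}b_\ell+1)\le b_\ell/4$$

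for large $K$. By Lemma 3, the mean backlog at the ends of periods is

$$O(n_\ell Nh/b_\ell)=O(2^{-\ell}N\sqrt h/\varepsilon).\tag{5}$$

**Step 4: Add up the backlog.**

We first count unreleased packets, averaging over coflow arrivals. A level-$\ell$ packet is released or moved to an overflow queue within $3T_\ell$ steps. These packets contribute $O(\sum_\ell W_\ell T_\ell)=O(NT_0)$.

Overflow packets contribute the sum of (5) over the levels. In addition, we must count those that entered an overflow queue in the current period or left it at the end of the previous one. By (4), they contribute $O(N\sqrt h)$ per level, and there are $L\le2/\varepsilon$ levels.

The number of unreleased packets after a given arrival is independent of the arrival times. The same bounds therefore hold for the time average.

It remains to count released packets. The times between releases are i.i.d. with mean $2T_0/\lambda\ge2(1+\varepsilon)\beta T_0$ and variance $2T_0/\lambda^2$. For large $K$, we have $s\le(2+\varepsilon)\beta T_0$. By Kingman's bound, a batch waits $O(1/\varepsilon)$ slots on average, including at most one slot for alignment. Each batch holds at most $Ns$ packets, so released packets contribute $O(N(s+1/\varepsilon))$.

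Altogether, $\bar Q=O(N\sqrt h/\varepsilon)$. This proves Theorem 2. ∎

### D. Discussions

**Joint scaling.** Table I specializes Corollary 1. Every exponent between 1 and 2 occurs, although a fixed exponent above 1 requires $N$ to be superpolynomial in $1/\varepsilon$.

**Table I. Worst-case optimal packet-level delay**

| Switch size | $D^*(N,\rho)$ |
|---|---|
| $N$ fixed | $\Theta(\varepsilon^{-1})$ |
| $\log N=\Theta(\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-1}\sqrt{\log(1/\varepsilon)})$ |
| $\log N=\Theta(\varepsilon^{-a})$, $0<a\le2$ | $\Theta(\varepsilon^{-1-a/2})$ |
| $\log N\ge\varepsilon^{-2}$ | $\Theta(\varepsilon^{-2})$ |

**Output queueing.** Under hypercube traffic, an output-queued switch has delay $O(1/\varepsilon)$. The crossbar constraints thus cost an unbounded factor, of order $\min\{\sqrt{\log N},1/\varepsilon\}$.

**Computational complexity.** The plans in Lemma 2 solve a convex feasibility problem over arrival histories, which can be exponentially large. The role of Theorem 2 is to show that Theorem 1 is tight.

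## VIII. Conclusion and Future Work

For balanced Poisson coflow traffic with bounded rate and clearance time, and load at least $1/2$, the worst-case optimal packet-level delay has order $\min\{\sqrt{\log N}/(1-\rho),(1-\rho)^{-2}\}$. The $O(\log N/(1-\rho)^2)$ delay of batching can be improved this far for packets, and no further when flows may be correlated.

We leave open whether an efficient policy can attain this order without knowing the traffic distribution. It would also be useful to extend the upper bound from bounded to light-tailed port loads.

## Appendix

### A. Proof to Lemma 1

Use one variable for each packet and label, initialized to the given probability. Suppose $k>0$ variables are fractional. Freeze the others and impose two kinds of equations.

- The variables of each packet keep their sum.
- The variables of each port–label pair with at least five fractional variables keep their sum.

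There are at most $k/2+2k/5<k$ nontrivial equations, so some nonzero direction preserves them all. Move along this direction or its opposite until another variable becomes integral. Choose between the two with probabilities that make the mean displacement zero, and repeat.

All marginals are preserved. A port–label sum changes only after at most four of its variables remain fractional, so it changes by less than 4. ∎

### B. Routing a Random Coflow

Let $X$ be as in Section VI. We consider only edges with $\Lambda_e>0$. A *current* is a real matrix $I$, viewed as a signed flow from inputs to outputs. Its *energy* is $\mathcal E(I)=\sum_eI_e^2/\Lambda_e$.

**Lemma 4.** *For every edge set $H$, there are weights $\pi_e\ge0$ with $\sum_e\pi_e\le2\Delta M$ and the following property. For every deterministic matrix $s$ supported on $H$, the minimum-energy current $I$ on $H$ with $\partial I=\partial(sX)$ satisfies*

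$$\mathbb E\,\mathcal E(I)\le\sum_es_e^2\pi_e.$$

*Proof.* Let $\mathcal L$ be the Laplacian of $H$ with conductances $\Lambda_e$. Put $z=\sum_{e=(i,j)}s_eX_e(\mathbf 1_i-\mathbf 1_j)$, which is orthogonal to the kernel of $\mathcal L$. Then

$$\mathcal E(I)=z^{\mathsf T}\mathcal L^+z=2\int_0^\infty|e^{-\tau\mathcal L}z|^2d\tau.$$

Fix a port $v$, and let $p=e^{-\tau\mathcal L}\mathbf 1_v$. This is a probability vector, so $\sum_eX_e(\sqrt{p_i}+\sqrt{p_j})^2\le2\Delta$. By Cauchy–Schwarz,

$$(e^{-\tau\mathcal L}z)_v^2=\Big(\sum_es_eX_e(p_i-p_j)\Big)^2\le2\Delta\sum_es_e^2X_e(\sqrt{p_i}-\sqrt{p_j})^2.$$

We may therefore take, for $e\in H$,

$$\pi_e=4\Delta\Lambda_e\sum_v\int_0^\infty(\sqrt{p_i}-\sqrt{p_j})^2d\tau.$$

The entropy of $p$ starts at zero and never exceeds $\log2N$. Its derivative, summing over the component of $v$ in $H$, is

$$\sum_e\Lambda_e(p_i-p_j)(\log p_i-\log p_j)\ge4\sum_e\Lambda_e(\sqrt{p_i}-\sqrt{p_j})^2.$$

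Integrating and summing over the $2N$ ports gives the bound on $\sum_e\pi_e$. ∎

For $J>0$, define $\chi_J(z)=\min\{z^2/J,|z|\}$.

**Lemma 5.** *Let $(s,H)$ be random and independent of $X$, where $s$ has entries in $[0,1]$ and vanishes outside the edge set $H$. Let $\psi$ be any square-integrable random port vector on the same probability space. Then*

$$\mathbb E\sum_es_eX_e\psi_e\le\Big(2\Delta\sum_e\Lambda_e\mathbb Es_e\Big)^{1/2}\|\psi\|.\tag{6}$$

*Suppose also that $\mathbb P(s_e\ne0\text{ or }e\notin H)\le p$ for every edge, where $0<p\le1$. Then, for all $U,J>0$,*

$$\mathbb E\sum_es_eX_e\psi_e\le U\,\mathbb E\sum_{e\in H}\Lambda_e\chi_J(\psi_e)+\frac{CpMJ}U+C\sqrt{\frac{pM}U}\,\|\psi\|.\tag{7}$$

*Proof.* The left side equals $\mathbb E\langle\partial(sX),\psi\rangle$, and $|\partial(sX)|^2\le2\Delta\sum_es_eX_e$. This gives (6).

Let $I$ be the minimum-energy current on $H$ with $\partial I=\partial(sX)$. We first show that

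$$\mathbb E\,\mathcal E(I)\le16\Delta pM.\tag{8}$$

Take $k=\lceil1/(2p)\rceil$ independent copies $(s^a,H^a)$, independent of $X$. Call $e$ *clean* in copy $a$ if $e\in H^a$ and $s^a_e=0$. The probability $\gamma_e$ that $e$ is clean in $k-1$ specified copies is at least $1/2$. Define

$$\tilde s^a_e=\gamma_e^{-1}s^a_e\,\mathbf 1\{e\text{ is clean in every other copy}\}.$$

These matrices have entries at most 2, and their supports are disjoint subsets of $\bigcap_aH^a$. Apply Lemma 4 to this intersection. The currents for the matrices $\tilde s^aX$ have total expected energy at most $8\Delta M$. By symmetry, the first has expected energy at most $8\Delta M/k$.

Average the first current over the other $k-1$ copies. The result is supported on $H^1$ and has the same row and column sums as $s^1X$. By convexity, its expected energy is no larger. This proves (8).

The current $I$ is an electrical flow, so it is acyclic and decomposes into paths from inputs to outputs. Reduce the path weights until every edge carries at most $U\Lambda_e$. Call the resulting current $I'$. The total weight removed is at most

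$$\sum_e(|I_e|-U\Lambda_e)^+\le\mathcal E(I)/(4U).$$

The unrouted demand $z=\partial(sX)-\partial I'$ has entries in $[0,\Delta]$. Hence $|z|^2\le\Delta\mathcal E(I)/(2U)$.

We also have $|I'_e|\le\min\{|I_e|,U\Lambda_e\}$. Considering $|\psi_e|>J$ and $|\psi_e|\le J$ separately gives

$$I'_e\psi_e\le U\Lambda_e\chi_J(\psi_e)+\frac{JI_e^2}{4U\Lambda_e}.$$

Finally, $\langle\partial(sX),\psi\rangle=\sum_eI'_e\psi_e+\langle z,\psi\rangle$. Together with (8), these bounds give (7). ∎

We will also use a truncated variance estimate. Let $\Phi_J(x)=\sqrt{x^2+J^2}-J$. This function is convex and 1-Lipschitz, with $0\le\Phi_J(x)\le|x|$. On $[-2J,2J]$, its second derivative is at least $5^{-3/2}/J$. It follows that, for $|x|\le J$ and every $z$,

$$\Phi_J(x+z)-\Phi_J(x)-\Phi_J'(x)z\ge\chi_J(z)/23.$$

Therefore every martingale $(Z_t)$ satisfies

$$\mathbb E\big[\mathbf 1\{|Z_{t-1}|\le J\}\chi_J(Z_t-Z_{t-1})\big]\le23\,\mathbb E[\Phi_J(Z_t)-\Phi_J(Z_{t-1})].\tag{9}$$

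### C. Proof to Lemma 2

We first work with one block of $n$ frames, consisting of the steps $1,\dots,nT$. In this block, $u(t)$ may depend only on $X(1),\dots,X(t-1)$. For $2\le f\le n$, let $\xi(f)$ be the load of bin $f$ minus $T\partial(\varphi\Lambda)$. The array $\xi$ depends linearly on the plan.

Arrays of this form lie in a finite-dimensional space with inner product

$$\langle y,\xi\rangle_*=\frac1n\sum_{f=2}^n\mathbb E\langle y(f),\xi(f)\rangle.$$

We will find a plan with small $\xi$ by a separation argument. The main step is to show that no fixed array $y$ has a large inner product with $\xi$ for all admissible plans.

Fix $y$ with $\|y\|_*^2\le M$, and set $y(f)=0$ for $f\notin[2,n]$. Let $\mathbb E_t$ denote conditional expectation given $X(1),\dots,X(t)$. Put $\mathsf d_t=\mathbb E_t-\mathbb E_{t-1}$. Let $f_t$ be the frame containing $t$, and define

$$\nu_t=f_tT-t+1,\qquad\delta(f)=y(f)-y(f+1),\qquad\mathbf E[Z]=\frac1n\sum_{t=1}^{nT}\mathbb EZ(t).$$

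Thus $\mathbf E$ is $T$ times the expectation with $t$ chosen uniformly. For each edge, define

$$k_e=\frac1T\,\mathbf E\Big[\frac{\nu_t}T\,|\mathbb E_{t-1}\delta_e(f_t)|\Big].$$

**Lemma 6.** *Let $k>0$, and let $F$ be a set of edges with $k_e\le k$. Put $w=\sum_{e\in F}\Lambda_e$ and $S=\sum_{e\in F}\Lambda_ek_e$. Consider the plan that rejects all edges outside $F$ and, on $F$, uses*

$$\varphi_e=1,\qquad u_e(t)=\frac{\nu_t}{2T}\mathbf 1\{\mathbb E_{t-1}\delta_e(f_t)<0\}.$$

*This plan satisfies*

$$\langle y,\xi\rangle_*\le-TS/8+CM+C\sqrt{MTwk}.$$

*Proof.* All edge sums run over $F$, and Lemma 5 is applied to $X$ restricted to $F$. We omit the arguments $t$ and $f_t$ where they are clear. Put $\kappa=1/4000$.

Expanding the bin loads gives

$$\langle y,\xi\rangle_*=\mathbf E\sum_e\big[(X_e-\Lambda_e)y_e(f_t+1)+u_eX_e\delta_e\big].$$

Since $X(t)$ is independent of the past, this equals

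$$\mathbf E\sum_e\Lambda_eu_e\mathbb E_{t-1}\delta_e+\underbrace{\mathbf E\sum_eu_eX_e\mathsf d_t\delta_e}_{G_1}+\underbrace{\mathbf E\sum_eX_e\mathsf d_ty_e(f_t+1)}_{G_2}.\tag{10}$$

The first term is $-TS/4$. To see this, use $x\mathbf 1\{x<0\}=(x-|x|)/2$ and $\sum_{f=1}^n\delta(f)=0$, and note that the weights $\nu_t$ repeat in every frame.

Define $y^r(f)=r^{-1}\sum_{a=1}^ry(f+a)$. Orthogonality of martingale differences and Jensen's inequality give

$$\mathbf E|\mathsf d_t\delta|^2\le4M,\qquad\mathbf E|\mathsf d_ty^r(f_t)|^2\le\frac1{rn}\sum_g\sum_t\mathbb E|\mathsf d_ty(g)|^2\le\frac Mr.\tag{11}$$

**Step 1: Bound $G_1$.**

At step $t$, let $H=\{e:|\mathbb E_{t-1}\delta_e|\le1\}$. We have $\mathbf E[u_e\mathbf 1\{e\notin H\}]\le Tk_e/2$. Apply (6) with $t$ uniformly random. By (11), the edges outside $H$ contribute at most

$$2\sqrt{\Delta TSM}\le TS/16+CM.$$

For the edges in $H$, treat each $t$ separately. If $\nu_t\ge2$, apply (7) with

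$$s_e=\mathbf 1\{e\in H,\ \mathbb E_{t-1}\delta_e<0\},\qquad p=J=1,\qquad U=\kappa(\nu_t-1).$$

Multiply by $\nu_t/(2T)$ and use (9). The contribution at step $t$ is at most

$$\frac{23\kappa\,\nu_t(\nu_t-1)}{2T}\sum_e\Lambda_e\,\mathbb E\big[\Phi_1(\mathbb E_t\delta_e)-\Phi_1(\mathbb E_{t-1}\delta_e)\big]+\frac{CM}T+C\sqrt{\frac MT}\,\|\mathsf d_t\delta\|.$$

If $\nu_t=1$, the same bound follows from (6), since $w\le\Delta N$.

Sum the first term by parts within each frame. The weights $\nu_t(\nu_t-1)$ vanish at the last step, and the decrease from step $t-1$ to step $t$ is $2\nu_t$. Since $0\le\Phi_1(x)\le|x|$, the sum over the block divided by $n$ is at most $23\kappa TS$. By (11), the other two terms contribute at most $CM$. Hence

$$G_1\le(1/16+23\kappa)TS+CM.\tag{12}$$

**Step 2: Control the forecasts of future differences.**

Put $m_e(f)=\mathbb E|\mathbb E_{(f-1)T}\delta_e(f)|$ for $f\le n$, and $m_e(f)=0$ for $f>n$. The weights $\nu_t/T$ average at least $1/2$. Jensen's inequality therefore gives

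$$\sum_fm_e(f)\le2nk_e.$$

Define

$$Y^r(f)=y(f+1)-y^r(f)=\sum_{a=1}^{r-1}(1-a/r)\,\delta(f+a).$$

With $t$ uniformly random, another use of Jensen's inequality gives

$$\mathbb E|\mathbb E_{t-1}Y^r_e(f_t)|\le2rk_e.\tag{13}$$

Next, apply (9) to the martingale $\mathbb E_tY^r_e(f)$ within frame $f$, and sum over the frames. Because $\Phi_J$ is nonnegative and 1-Lipschitz, and $Y^r(n+1)=0$, the increments of $\mathbb E\Phi_J$ sum to at most

$$\sum_{f=1}^n\mathbb E\big|\mathbb E_{fT}[Y^r_e(f)-Y^r_e(f+1)]\big|.$$

Now $Y^r(f)-Y^r(f+1)=\delta(f+1)-r^{-1}\sum_{a=1}^r\delta(f+a)$. The last sum is therefore at most $2\sum_fm_e(f)\le4nk_e$. We conclude that, for all $r$ and $J$,

$$\mathbf E\big[\mathbf 1\{|\mathbb E_{t-1}Y^r_e|\le J\}\chi_J(\mathsf d_tY^r_e)\big]\le92k_e.\tag{14}$$

**Step 3: Bound $G_2$.**

Let $r_0=4^{\ell^*}$ be the largest power of 4 not exceeding $\max\{1,1/k\}$. Then $1/r_0\le4k$. For $0\le\ell\le\ell^*$, define

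$$r_\ell=4^{-\ell}r_0,\qquad H_\ell=\{e:|\mathbb E_{t-1}Y^{r_\ell}_e|\le4^\ell\}.$$

Since $Y^1=0$, the set $H_{\ell^*}$ contains every edge. Let $s^\ell_e$ indicate that $\ell$ is the first index with $e\in H_\ell$.

Take $t$ uniformly random. The pair $(s^\ell,H_\ell)$ is independent of $X(t)$. For $\ell<\ell^*$, equation (13) and Markov's inequality give $\mathbb P(e\notin H_\ell)\le2\cdot16^{-\ell}$. Thus, for all $\ell\le\ell^*$,

$$\mathbb P(s^\ell_e\ne0\text{ or }e\notin H_\ell)\le p_\ell:=\min\{1,34\cdot16^{-\ell}\}.$$

Split $G_2$ as

$$G_2=\sum_\ell\mathbf E\sum_es^\ell_eX_e\big(\mathsf d_ty^{r_\ell}_e+\mathsf d_tY^{r_\ell}_e\big).$$

By (6) and (11), the first part of term $\ell$ is at most

$$\sqrt{2\Delta Twp_\ell}\,\sqrt{M/r_\ell}\le C2^{-\ell}\sqrt{MTwk}.$$

For the second part, apply (7) with $p=p_\ell$, $J=4^\ell$ and $U=\kappa T2^{-\ell}$, and multiply by $T$. Equation (11) gives $\mathbf E|\mathsf d_tY^{r_\ell}|^2\le4M$. Together with (14), this bounds the second part by

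$$92\kappa2^{-\ell}TS+C2^{-\ell}M+C8^{-\ell/2}M.$$

Summing over $\ell$ gives

$$G_2\le184\kappa TS+CM+C\sqrt{MTwk}.$$

Combine this with (10) and (12). Since $1/16+207\kappa<1/8$, the lemma follows. ∎

**Choosing the rejected edges.** We claim that for every $y$ with $\|y\|_*^2\le M$, some plan rejects mean traffic at most $W/32$ and satisfies

$$\langle y,\xi\rangle_*\le C_0M.\tag{15}$$

Here $C_0$ depends only on $\Delta$.

Let $C_1$ be a large constant, and put $k^{(0)}=64C_1M/(WT)$. Partition the edges into

$$F_0=\{e:k_e\le k^{(0)}\},\qquad F_j=\{e:2^{j-1}k^{(0)}<k_e\le2^jk^{(0)}\}\quad(j\ge1).$$

Put $x_j=T\sum_{e\in F_j}\Lambda_ek_e$. Accept $F_0$ and every $F_j$ with $x_j\ge C_1M$, using the plan of Lemma 6 on each accepted class. The contributions of the classes add.

The class $F_0$ contributes at most a constant times $M$. An accepted class with $j\ge1$ contributes at most

$$-x_j/8+CM+C\sqrt{2Mx_j},$$

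which is nonpositive when $C_1$ is large. A rejected class has mean traffic at most $C_1M/(T2^{j-1}k^{(0)})=2^{1-j}W/64$. These amounts sum to at most $W/32$, proving the claim. The claim also holds for the traffic restricted to any subset of the edges.

**Separation.** Put $\eta^2=32\Delta M/W$ and $A=C_0+1$. Consider the compact convex set

$$\mathcal B=\{\xi:\ \|\xi_v\|_*\le A\eta\text{ for all }v,\ \ \|\xi\|_*^2\le A^2M\}.$$

Call a plan *admissible* if it satisfies (a). The arrays $\xi$ of admissible plans also form a compact convex set. Suppose the two sets are disjoint. Then there is an array $y$ such that every admissible plan satisfies

$$\langle y,\xi\rangle_*>\max_{\xi'\in\mathcal B}\langle y,\xi'\rangle_*\ge0.\tag{16}$$

Put $h_v=\|y_v\|_*$. Rejecting all edges at a set of at most $M/\eta^2$ ports rejects mean traffic at most $W/32$, and it makes $\xi$ vanish at those ports. By (16), more than $M/\eta^2$ ports must therefore have $h_v>0$. We can thus rescale $y$ so that

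$$\sum_v\min\{h_v^2,\eta^2\}=M.$$

The array $\xi'_v=Ay_v\min\{1,\eta/h_v\}$ belongs to $\mathcal B$ and satisfies $\langle y,\xi'\rangle_*\ge AM$.

On the other hand, at most $M/\eta^2$ ports have $h_v>\eta$. Reject their edges and replace their coordinates of $y$ by zero. The remaining array has squared norm at most $M$. Applying (15) to the remaining edges gives an admissible plan with $\langle y,\xi\rangle_*\le C_0M$. This contradicts (16).

Hence some admissible plan has $\xi\in\mathcal B$. For this plan, put $\sigma_v=\|\xi_v\|_*$. These numbers satisfy the bounds in (c).

**Removing the block boundaries.** There are $n$ ways to partition the frames into consecutive blocks of length $n$. For each partition, run the block plan afresh in every block. Average the resulting $n$ plans, which all have the same $\varphi$.

A given bin $f$ occupies each position $1,\dots,n$ in exactly one partition. In position 1, its load at $v$ is at most the total offered load $Z_v$ of frames $f-1$ and $f$. This load satisfies

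$$\|Z_v\|\le2T(\partial\Lambda)_v+\sqrt{2T\Delta(\partial\Lambda)_v}\le3T(\partial\Lambda)_v+\Delta.$$

Let $R_v(f)$ be $1/n$ times the sum of $Z_v$ and the absolute errors $|\xi_v|$ in the other $n-1$ positions. Then (b) holds. The triangle inequality and Cauchy–Schwarz give (c). This proves Lemma 2. ∎
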